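\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Round-optimal parallel algorithms for maximizing\\ monotone one-sided $\sigma$-smooth functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the number of adaptive rounds needed to maximize a monotone normalized one-sided $\sigma$-smooth (OSS) function over an arbitrary polytope $P\subseteq[0,1]^n$. We give the Barrier Parallel-Greedy (BPG) algorithm. For fixed $\sigma$, it makes polynomially many queries in $O(\epsilon^{-2}\sqrt{n/\log n})$ rounds and has approximation ratio $(1-\epsilon)\rho(\sigma)$, where
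\[
\rho(\sigma)=1-\exp\Big(-\int_0^1\frac{(2\sigma+1)\,t^{2\sigma}}{(1+t)^{2\sigma+1}-t^{2\sigma+1}}\,dt\Big).
\]
It needs no concavity, Lipschitz or locality assumption on the objective, and no structure in $P$. For $\eta$-local objectives, the class analyzed by Zhang et al., the same ratio takes $O((1+\eta)/\epsilon)$ rounds, independently of $n$. For fixed $\epsilon$, the smaller of these two bounds is optimal up to a constant factor. More generally, the best ratio achievable for $\eta$-local OSS functions in $T\ge3$ rounds of $Q\ge \mathrm{poly}(n)$ queries is
\[
\Theta_\sigma\Big(\min\Big\{1,\ \frac{T}{\eta}+\frac{T^2\log Q}{n}\Big\}\Big),
\]
with no logarithmic gap. Given bounds on the optimal value, BPG keeps its ratio and its number of rounds when only stochastic gradients of bounded variance are available.
\end{abstract}

\section{Introduction}

A function $F:[0,1]^n\to\R_+$ is one-sided $\sigma$-smooth (OSS) if
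$\frac12v^T\nabla^2F(x)v\le\sigma\frac{\|v\|_1}{\|x\|_1}v^T\nabla F(x)$ for all $v\ge0$ and $x\ne0$. We consider the problem
\begin{equation}\label{eq:problem}
\OPT=\max F(x)\qquad\text{s.t. } x\in P,
\end{equation}
where $F$ is monotone, normalized and OSS, and $P\subseteq[0,1]^n$ is a nonempty polytope. In the deterministic setting an oracle returns $F(x)$ and $\nabla F(x)$. In the stochastic setting $F(x)=\E_y f(x,y)$, and the oracle returns $\nabla f(x,y)$ for a fresh sample $y$.

Ghadiri, Santiago and Shepherd \cite{GSS} introduced OSS functions to extend continuous greedy \cite{CCPV} beyond submodularity. The case $\sigma=0$ contains the smooth concave and DR-submodular functions, and larger $\sigma$ covers semi-metric diversity objectives. For downward-closed $P$ and $\alpha\in[0,1)$, their continuous-time process has ratio $1-\exp(-(1-\alpha)(\frac{\alpha}{\alpha+1})^{2\sigma})$. Its discretization uses further assumptions on $F$. Pedramfar and Aggarwal \cite{PA} improved the ratio on matroid polytopes to $1-\exp(-4^{-\sigma}/(2\sigma+1))$. Their method is sequential and assumes bounded gradients.

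The adaptive complexity of submodular maximization was first studied by Balkanski and Singer \cite{BS}. Under a cardinality constraint, $O(\log n/\epsilon^2)$ rounds give the ratio $1-1/e-\epsilon$ \cite{BRS,CQ,EN}. Zhang, Cheng, Wu, Xu and Du \cite{ZCWXD} sought the same for \eqref{eq:problem}. They state the ratio $1-\exp(-(\frac{\alpha}{\alpha+1})^{2\sigma})-\epsilon$ for every $\alpha\in(0,1]$, in $O(\log n/\epsilon^2)$ rounds.

Two qualifications are needed when comparing with that statement. First, its round analysis assumes that $F$ is $\eta$-local (Definition~\ref{def:local}). Steps are capped at $1/(n\eta)$, and the logarithmic bound is derived only for the case in which the cap never binds. Theorem~\ref{thm:lower} below shows that no such bound holds for all OSS functions, even when $\sigma=0$. Second, the constant stated there can exceed $\rho(\sigma)$ for $\alpha$ near $1$, but its main proof lets $\alpha\to0$. At $\alpha=1$ the algorithm returns a point of maximum norm without querying $F$. On the simplex this point can be worth only $\OPT/n$, even for linear $F$. We therefore compare ratios with \cite{GSS,PA}.

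We use several ideas from convex optimization. Randomized smoothing was applied to parallel optimization in \cite{DBW}. Reweighting one batch of queries to estimate a smoothed gradient throughout a ball is due to Bubeck et al.\ \cite{BJLLS} and Carmon et al.\ \cite{CJJ}. That a logarithmic barrier leads to paths of length about $\sqrt n$ is familiar from interior-point methods \cite{NN}. Our lower bound reveals one hidden layer per round, as in Nemirovski's construction \cite{Nem} and its submodular counterparts \cite{BS,LLV}.

\subsection{Main Contributions}

\begin{itemize}
\item For every monotone normalized OSS function and every polytope, BPG has ratio $(1-\epsilon)\rho(\sigma)$ and uses $O((1+\sigma)^2\epsilon^{-2}\sqrt{n/\log n})$ rounds (Theorem~\ref{thm:main}). We have $\rho(0)=1-1/e$, and for every $\sigma>0$ the constant $\rho(\sigma)$ exceeds those of \cite{GSS,PA} quoted above. The main step is to show that continuous greedy with a decaying barrier follows a path of length $O_{\sigma,\epsilon}(\sqrt n)$ in logarithmic coordinates, although $F$ is not concave.
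\item For $\eta$-local functions, a deterministic algorithm has the same ratio in $O((1+\sigma+\eta)/\epsilon)$ rounds (Theorem~\ref{thm:local}). Its numbers of rounds and queries do not depend on $n$.
\item In the stochastic setting BPG keeps its ratio and its number of rounds (Theorem~\ref{thm:stoch}). The additive error and the Lipschitz assumption of \cite{ZCWXD} are both removed.
\item The two algorithms together are optimal. Theorem~\ref{thm:tradeoff} gives the best ratio as a function of the dimension, the locality, the number of rounds and the number of queries, up to a factor depending only on $\sigma$. In particular, with polynomially many queries, every fixed ratio in $(0,\rho(\sigma))$ has adaptive complexity $\Theta(\min\{\eta,\sqrt{n/\log n}\})$ for $\eta\ge1$.
\end{itemize}

\subsection{Organization}

Section~\ref{sec:pre} contains the definitions and basic lemmas. Sections~\ref{sec:det} and~\ref{sec:stoch} treat the deterministic and stochastic settings. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:concl} concludes. One calculus lemma is proved in the appendix.

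\section{Preliminaries}\label{sec:pre}

Throughout, $n\ge2$, $p=2\sigma+1$ and $|x|=\|x\|_1$. The inner product is written $x\cdot y$. All other operations on vectors, such as $xy$, $x/y$, $\ln x$, $e^x$, $x^+$ and the minimum $x\wedge y$, act coordinatewise. Let $R=\max_{v\in P}|v|$ and $u_i=\max_{v\in P}v_i$. We assume $u>0$, since a coordinate that vanishes on $P$ can be deleted.

\begin{definition}
{\bf OSS, monotone, normalized:} A $C^2$ function $F:[0,1]^n\to\R_+$ is $\sigma$-OSS if $v^T\nabla^2F(x)v\le2\sigma\frac{|v|}{|x|}\,v\cdot\nabla F(x)$ for all $x\ne0$ and $v\ge0$. It is monotone if $\nabla F\ge0$, and normalized if $F(0)=0$.
\end{definition}

All objectives below have these three properties.

\begin{definition}\label{def:local}
{\bf $\eta$-local:} $F$ is $\eta$-local if $v\cdot\nabla F(x+tv)\ge(1-\eta t)\,v\cdot\nabla F(x)$ whenever $v\in P$, $t\in[0,1]$ and $x,x+tv\in\mathrm{conv}(P\cup\{0\})$. The value $\eta=\infty$ imposes no condition.
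\end{definition}

When $0\in P$, this is the condition used in \cite{ZCWXD}.

\begin{definition}
{\bf Adaptive rounds:} A $(T,Q)$-algorithm is a randomized algorithm that knows $P,\sigma,\eta$ and works in at most $T$ rounds. In each round it queries at most $Q$ points of $[0,1]^n$, chosen using the answers of earlier rounds. It has ratio $c$ if its output $x\in P$ satisfies $\E F(x)\ge c\,\OPT$ on every instance.
\end{definition}

Between rounds, our algorithms use real arithmetic and solve linear and convex quadratic programs over $P$ with at most two extra linear constraints. The number of these operations is polynomial in $n$ and the number of queries. The lower bound allows unlimited computation.

\begin{lemma}[{\cite[Lemma 1]{GSS}}]\label{lem:ray}
For $x\ne0$ and $v\ge0$, the function $t\mapsto v\cdot\nabla F(x+tv)/|x+tv|^{2\sigma}$ is nonincreasing for $t\geq 0$, as long as $x+tv\in[0,1]^n$.
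\end{lemma}

For $t>0$ define
\[
w(t)=\Big(\int_0^1(1+s/t)^{2\sigma}ds\Big)^{-1}=\frac{p\,t^{p-1}}{(1+t)^p-t^p},
\qquad\text{so that}\quad \rho(\sigma)=1-e^{-\int_0^1w}.
\]
The integral form shows that $w$ is nondecreasing, that $w\le1$, and that $w(ct)\ge c^{2\sigma}w(t)$ for $c\in(0,1]$. For $\sigma>0$ and $t\le1$ it also gives $w(t)>(\frac{t}{1+t})^{2\sigma}\ge(t/2)^{2\sigma}$. Hence $\int_0^1w$ exceeds both $(1-\alpha)(\frac\alpha{1+\alpha})^{2\sigma}$ and $4^{-\sigma}/(2\sigma+1)$, which proves the comparison with \cite{GSS,PA}.

\begin{lemma}\label{lem:basic}
Let $x,y,z\in[0,1]^n$ with $x\neq0$.
\begin{enumerate}
\item[(a)] $x\cdot\nabla F(x)\le pF(x)$, and $F(cx)\ge c^pF(x)$ for $c\in(0,1]$.
\item[(b)] If $y\ge x$, then $F(y)-F(x)\le(|y|/|x|)^{2\sigma}(y-x)\cdot\nabla F(x)$.
\item[(c)] If $t>0$ and $|x|\ge t|z|$, then $(z-x)^+\cdot\nabla F(x)\ge w(t)(F(z)-F(x))$.
\end{enumerate}
\end{lemma}
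\begin{proof}
Lemma~\ref{lem:ray} gives $x\cdot\nabla F(cx)\ge c^{2\sigma}x\cdot\nabla F(x)$. Integrating over $c\in(0,1]$ proves the first part of (a). That part implies that $c^{-p}F(cx)$ is nonincreasing in $c$, which is the second part. For $d\ge0$, Lemma~\ref{lem:ray} also gives
\[
F(x+d)-F(x)\le d\cdot\nabla F(x)\int_0^1(1+s|d|/|x|)^{2\sigma}ds .
\]
Take $d=y-x$ for (b). For (c), take $d=(z-x)^+$ and use $F(x+d)\ge F(z)$ and $|d|\le|z|$.
\end{proof}

Our starting point has large norm, as in \cite{GSS}, and is also well centered.

\begin{lemma}\label{lem:start}
{\bf Starting point and OPT bounds:} With $O(n\log n)$ linear optimizations over $P$ and no queries, one can find a positive $x^\circ\in P$ such that $|x^\circ|\ge R/2$ and $|v/x^\circ|\le4n$ for all $v\in P$. Moreover, $F(x^\circ)\le\OPT\le(4n)^pF(x^\circ)$.
\end{lemma}
\begin{proof}
Let $c$ be the average of $n$ points of $P$ that maximize the respective coordinates. Then $c\ge u/n$, so $\sum_i\ln c_i$ is within $n\ln n$ of its maximum on $P$. While some $v\in P$ has $|v/c|>2n$, replace $c$ by $(c+\frac v{2n})/(1+\frac1{2n})$. Each such step increases $\sum_i\ln c_i$ by at least
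\[
\ln\big(1+\tfrac{|v/c|}{2n}\big)-n\ln\big(1+\tfrac1{2n}\big)\ge\ln2-\tfrac12,
\]
so there are $O(n\log n)$ steps. Let $x^\circ$ be the midpoint of the final $c$ and a point of $P$ of norm $R$. Every $v\in P$ satisfies $v/(4n)\le x^\circ$, so Lemma~\ref{lem:basic}(a) gives the last claim.
\end{proof}

Fix a jump $\alpha\in(0,\frac12]$ and a duration $\tau\in(0,1-\alpha]$, and put
\[
\beta=\beta(\alpha,\tau)=1-\exp\Big(-\int_0^\tau w(t+\alpha/8)\,dt\Big).
\]
We have $\int_0^{1-\alpha}w\ge(1-\alpha)^p\int_0^1w$, and $1-e^{-t}$ is concave. It follows that
\begin{equation}\label{eq:beta}
\beta(\alpha,1-\alpha)\ge(1-p\alpha)\rho(\sigma),\qquad \beta(\tfrac12,\tau)\ge\tfrac12w(\tfrac1{16})\,\tau .
\end{equation}

The analysis of \cite{PA} for matroids uses the fact that all points of a base polytope have equal norm. For a general polytope we obtain a similar effect by covering $P$ with the \emph{slabs}
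\[
P_j=\{v\in P:\ j\alpha R/4\le|v|\le(j+1)\alpha R/4\},\qquad 0\le j\le\lfloor4/\alpha\rfloor .
\]
Let $N$ be an integer with $\delta:=\tau/N\le\alpha/8$, and put $t_k=k\delta$ and $w_k=w(t_k+\alpha/4)$. A \emph{path for $P_j$} is a sequence
\[
x_0=\alpha x^\circ,\qquad x_{k+1}=x_k+\delta v_k,\qquad v_k\in P_j,\quad k<N .
\]
The \emph{completion} of $x_k$ is $x_k+(1-\alpha-t_k)x^\circ$. It is a convex combination of points of $P$, and its value is at least $F(x_k)$.

\begin{lemma}\label{lem:path}
(a) On a path for $P_j$, we have $x_0\le x_k\le u$ and $|x_k|\ge(t_k+\alpha/4)|v|$ for all $v\in P_j$.

(b) Let $f^*,f_0,e_k\ge0$ and $c\in[0,1]$. If $f_{k+1}-f_k\ge c\delta w_k(f^*-f_k)-\delta e_k$ for all $k<N$, then $f_N\ge c\beta f^*-\sum_k\delta e_k$.
\end{lemma}
\begin{proof}
For (a), note that $x_k\le(\alpha+t_k)u$ and $|x_k|\ge\alpha R/2+t_k(|v|-\alpha R/4)\ge\alpha R/4+t_k|v|$. For (b), induction gives $f^*-f_N\le f^*\prod_k(1-c\delta w_k)+\sum_k\delta e_k$. Since $w_k\ge w(t+\alpha/8)$ for $t\in[t_k,t_{k+1}]$, the product is at most $(1-\beta)^c\le1-c\beta$.
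\end{proof}

\section{Barrier Parallel-Greedy (BPG) Algorithm for the Deterministic Setting}\label{sec:det}

This section assumes nothing about locality, except in Section~\ref{sec:local}.

\subsection{BPG Algorithm Design}

BPG takes many small greedy steps and queries the oracle only occasionally. It differs from the jump-start process of \cite{GSS} in two further ways, besides the use of slabs.
\begin{itemize}
\item The gradient is replaced by a smoothed vector field $g$. One batch of queries, drawn around an \emph{anchor} $y$, estimates $g(x)$ for all $x\ge y$ with $\|\ln x-\ln y\|_2\le r$.
\item A decaying multiple of $1/x$, the gradient of $\sum_i\ln x_i$, is added to $g$. This keeps the path short in logarithmic coordinates, so few anchors are needed.
\end{itemize}

In addition to $\alpha$ and $\tau$, the algorithm takes an accuracy $\epsilon\in(0,\frac1{20}]$ and an integer $B\ge2$. Table~\ref{tab} lists the derived parameters. We have not tried to reduce the exponents.

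\begin{table}[h]
\centering
\caption{Parameters of BPG}\label{tab}
\smallskip
\begin{tabular}{ll}
\hline
$M=\lceil100np/(\epsilon\alpha\tau)\rceil$ & size parameter\\
$N=M^{10}$, \ $\delta=\tau/N$ & number and size of steps\\
$K=M^{29}B$ & samples per step\\
$s=\epsilon/p$, \ $r=\frac s2\sqrt{\ln B}$ & noise level and radius around an anchor\\
$\mu=\epsilon\alpha/(8n\sqrt\tau)$, \ $\mu_k=\mu/\sqrt{t_{k+1}}$ & barrier weights\\
$\Lambda=10\sqrt{pn\tau/(\epsilon\alpha)}$, \ $T_0=1+\lfloor\Lambda/r\rfloor$ & path length and anchor budget\\
\hline
\end{tabular}
\end{table}

We use the norm $\|v\|=\|v/x_0\|_2$ and its dual $\|G\|_*=\|x_0G\|_2$. Let $\Omega=\{x:x_0\le x\le u\}$. By Lemma~\ref{lem:start}, all $v\in P$ and $x\in\Omega$ satisfy
\begin{equation}\label{eq:width}
\|v\|\le4n/\alpha\le M,\qquad |v/x|\le4n/\alpha,\qquad u\le(4n/\alpha)x,\qquad |v|/|x|\le2/\alpha .
\end{equation}

\paragraph{The smoothed field.}
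Let $W\in\R^n$ have independent coordinates with the Gamma density $\gamma(t)=\frac12t^2e^{-t}\mathbf 1[t>0]$, and let $\xi=e^{sW}$. For $X>0$ define the vector $\pi(X)$ by
\[
\pi_i(X)=\mathbf 1[X_i<u_i]\;\frac{X_i\,\partial_iF(X\wedge u)}{|X\wedge u|^{2\sigma}} .
\]
One gradient query determines $\pi(X)$. For $x\in\Omega$ put
\[
\tilde F(x)=\E F((x\xi)\wedge u),\qquad g(x)=|x|^{2\sigma}\,\E[\pi(x\xi)]/x\ \ge0 .
\]
For $\sigma>0$ the field $g$ need not be a gradient. Its normalization makes it inherit Lemma~\ref{lem:ray} exactly, even though the noise is unbounded.

For $y\le x$ in $\Omega$, let $h=(\ln x-\ln y)/s\ge0$ and define the estimator
\[
Z(x,y,W)=\ell_h(W)\,|x|^{2\sigma}\,\pi(ye^{sW})/x,\qquad \ell_h(W)=\prod_i\frac{\gamma(W_i-h_i)}{\gamma(W_i)} .
\]
The query needed for $Z(x,y,W)$ does not depend on $x$.

\paragraph{The direction.}
For a nonempty slab $P_j$, let
\[
\Phi(G)=\max_{v\in P_j}\Big\{v\cdot G+\frac{M^2-\|v\|^2}{2M^3}\Big\},
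\]
and let $v(G)$ be the maximizer. The added term lies in $[0,\frac1{2M}]$. The function $\Phi$ is coordinatewise nondecreasing and $M$-Lipschitz in $\|\cdot\|_*$. The expression being maximized is $M^{-3}$-strongly concave in $v$, which gives the standard inequalities
\begin{equation}\label{eq:smooth}
\|v(G+\Delta)-v(G)\|\le M^3\|\Delta\|_*,\qquad
\Phi(G+\Delta)\le\Phi(G)+v(G)\cdot\Delta+\tfrac12M^3\|\Delta\|_*^2 .
\end{equation}

\begin{algorithm}[h]
\caption{BPG: Barrier Parallel-Greedy$(F,P,\alpha,\tau,\epsilon,B)$}
\begin{algorithmic}[1]
\State Query $F(x^\circ)$. If it is $0$, return $x^\circ$.
\For{each nonempty $P_j$ and each $\lambda=2^i\beta F(x^\circ)$, $0\le i\le\lceil p\log_2(4n)\rceil$, in parallel}
  \State Draw independent copies $W^{k,l}$ of $W$ for $0\le k<N$ and $1\le l\le K$.
  \For{$k=0,\dots,N-1$}
    \If{$k=0$ or $\|\ln x_k-\ln y\|_2>r$}
      \State If $T_0$ anchors have been used, leave the inner loop.
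      \State Set $y\gets x_k$. In one round, obtain $\pi(ye^{sW^{k',l}})$ for all $k'\ge k$ and all $l$.
    \EndIf
    \State $\hat G_k\gets\frac1{\lambda K}\sum_{l}Z(x_k,y,W^{k,l})+\mu_k/x_k$.
    \State $v_k\gets v(\hat G_k)$, \quad $x_{k+1}\gets x_k+\delta v_k$.
  \EndFor
  \State Record the completion of the last iterate.
\EndFor
\State Query all recorded points and return the best.
\end{algorithmic}
\end{algorithm}

We call the computation for one pair $(P_j,\lambda)$ a \emph{run}. The runs are synchronized by rounds: the queries for the $i$th anchors of all runs are submitted together.

\subsection{Approximation Ratio of BPG Algorithm}

We first show that $g$ can play the role of the gradient.

\begin{lemma}\label{lem:field}
Let $x\in\Omega$.
\begin{enumerate}
\item[(a)] $F(x)\le\tilde F(x)\le(1+6\epsilon)F(x)$.
\item[(b)] If $v\ge0$ and $x'=x+\delta v\in\Omega$, then
\[
v\cdot g(x')\le(|x'|/|x|)^{2\sigma}\,v\cdot g(x),\qquad
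\tilde F(x')-\tilde F(x)\ge\int_0^\delta v\cdot g(x+tv)\,dt .
\]
\item[(c)] If $z\in P$, $t>0$ and $|x|\ge t|z|$, then $z\cdot g(x)\ge w(t)\big((1-3\epsilon)F(z)-\tilde F(x)\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $Y=(x\xi)\wedge u$, so that $Y\ge x$. Recall that $\E e^{cW_i}=(1-c)^{-3}$ for $c<1$.

(a) The first inequality follows from monotonicity. Put $A=|x\xi|/|x|\ge1$. By Lemma~\ref{lem:basic}(b),
\[
F(Y)\le F(x)+\sum_iA^{2\sigma}(\xi_i-1)\,x_i\partial_iF(x).
\]
Since $A$ is a weighted average of the $\xi_i$, Jensen's inequality gives $\E A^{4\sigma}\le\E A^{2p}\le(1-2\epsilon)^{-3}$. Also $\E(\xi_i-1)^2\le s^2\E[W_i^2e^{2sW_i}]=12s^2(1-2s)^{-5}$. As $s\le\epsilon\le\frac1{20}$, the Cauchy--Schwarz inequality yields $\E[A^{2\sigma}(\xi_i-1)]\le6s$. Lemma~\ref{lem:basic}(a) and $ps=\epsilon$ finish the proof.

(b) Fix $\xi$ and let $Y(t)=((x+tv)\xi)\wedge u$. This path is piecewise linear. Its right derivative $\dot Y(t)$ is nonnegative, and at a breakpoint some coordinates of $\dot Y$ drop to zero. Let $D(t)=\dot Y(t)\cdot\nabla F(Y(t))/|Y(t)|^{2\sigma}$. By Lemma~\ref{lem:ray}, $D$ is nonincreasing on each piece. It cannot jump up at a breakpoint, because $\nabla F\ge0$. Since
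\[
v\cdot g(x+tv)=|x+tv|^{2\sigma}\,\E D(t),
\]
the first inequality follows. The second follows from $F(Y(\delta))-F(Y(0))=\int_0^\delta|Y(t)|^{2\sigma}D(t)\,dt$ and $|Y(t)|\ge|x+tv|$.

(c) Put $\omega=(|x|/|Y|)^{2\sigma}\le1$. If $x_i\xi_i\ge u_i$, then $(z_i-Y_i)^+=0$. For the other coordinates, $(z_i-Y_i)^+\le z_i\xi_i$. Lemma~\ref{lem:basic}(c), applied at $Y$, therefore gives
\[
z\cdot g(x)\ge\E\big[\omega\,(z-Y)^+\cdot\nabla F(Y)\big]\ge w(t)\,\E[\omega(F(z)-F(Y))]\ge w(t)\big(F(z)\E\omega-\tilde F(x)\big).
\]
By Jensen's inequality, $\E\omega\ge(\E A)^{-2\sigma}=(1-s)^{6\sigma}\ge(1-s)^{3p}\ge1-3\epsilon$.
\end{proof}

\begin{lemma}\label{lem:est}
(a) For $y\le x$ in $\Omega$, we have $\E Z(x,y,W)=g(x)$ and $\|Z(x,y,W)\|_*\le M^2F(x)\ell_h(W)$. Moreover, $\E\ell_h=1$ and $\E\ell_h^2\le\exp(\frac32\|h\|_2^2)$.

(b) If $v\in P$, $0\le t\le\delta$ and $x,x'=x+tv\in\Omega$, then $\|g(x')-g(x)\|_*\le3M^3\delta F(x)$.
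\end{lemma}
\begin{proof}
(a) Since $h\ge0$, the law of $W+h$ has density $\ell_h$ with respect to the law of $W$. Also $ye^{s(W+h)}=xe^{sW}$. This proves both expectation identities.

Suppose $\ell_h(W)\ne0$. Then $Y=(ye^{sW})\wedge u$ satisfies $x\le Y\le u$. By Lemma~\ref{lem:basic}(a,b) and \eqref{eq:width},
\[
|x|^{2\sigma}|\pi(ye^{sW})|\le p\Big(\frac{|x|}{|Y|}\Big)^{2\sigma}F(Y)\le p\big(F(x)+u\cdot\nabla F(x)\big)\le p\Big(1+\frac{4np}{\alpha}\Big)F(x)\le M^2F(x).
\]
As $x_0\le x$, this bounds $\|Z\|_*$.

In one coordinate, a change of variables gives
\[
\int_0^\infty\frac{\gamma(t-h_i)^2}{\gamma(t)}dt=e^{h_i}\,\E\Big(1+\frac{h_i}{W_i}\Big)^{-2}\le e^{h_i}\big(1-h_i+\tfrac32h_i^2\big)\le e^{3h_i^2/2}.
\]
Here we used $(1+c)^{-2}\le1-2c+3c^2$ for $c\ge0$, and $\E W_i^{-1}=\E W_i^{-2}=\frac12$. Multiplying over $i$ bounds $\E\ell_h^2$.

(b) Let $h=(\ln x'-\ln x)/s$ and $c=(|x'|/|x|)^{2\sigma}x/x'$. By \eqref{eq:width}, $\|h\|_2\le M\delta$ and all entries of $c$ lie in $[1-M\delta,1+M\delta]$. Part (a) gives $\E|\ell_h-1|\le(\E\ell_h^2-1)^{1/2}\le2M\delta$. Since $Z(x',x,W)=\ell_h(W)\,c\,Z(x,x,W)$,
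\[
\|g(x')-g(x)\|_*\le\big(M\delta\,\E\ell_h+\E|\ell_h-1|\big)M^2F(x)\le3M^3\delta F(x).\qedhere
\]
\end{proof}

For a fixed run, write
\[
G_k=g(x_k)/\lambda+\mu_k/x_k,\qquad \Phi_k=\Phi(G_k)\ge0,\qquad f_k=\tilde F(x_k)/\lambda .
\]
Call the run \emph{accurate} if $\|\hat G_k-G_k\|_*\le M^{-7}$ in every executed step with $F(x_k)\le\lambda$. Call it \emph{regular} if it is accurate and all its iterates satisfy $F(x_k)\le\lambda$.

\begin{lemma}\label{lem:accurate}
Each run is accurate with probability at least $1-1/M$.
\end{lemma}
\begin{proof}
The point $x_k$ and the anchor $y$ of step $k$ depend only on the samples $W^{k',l}$ with $k'<k$. Condition on these samples, and suppose $F(x_k)\le\lambda$. We have $\|h\|_2\le r/s=\frac12\sqrt{\ln B}$, so $\E\ell_h^2\le B$. By Lemma~\ref{lem:est}(a), $\E\|\hat G_k-G_k\|_*^2\le M^4B/K=M^{-25}$. By Markov's inequality, step $k$ fails with probability at most $M^{-11}$. There are at most $M^{10}$ steps.
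\end{proof}

\begin{lemma}\label{lem:progress}
Let $e_k=4n\mu_k/\alpha+1/M$. Then $\sum_{k<N}\delta e_k\le2\epsilon$, and every step of a regular run satisfies
\begin{equation}\label{eq:progress}
f_{k+1}-f_k\ge\delta(\Phi_k-e_k).
\end{equation}
If, in addition, the run makes all $N$ steps, its slab contains an optimal point, and $\lambda\le2\beta\,\OPT$, then $F(x_N)\ge(1-13\epsilon)\beta\,\OPT$.
\end{lemma}
\begin{proof}
The first claim follows from the choice of $\mu$ and the bound
\begin{equation}\label{eq:sum}
\sum_{k<N}\delta/\sqrt{t_{k+1}}\le2\sqrt\tau .
\end{equation}
By accuracy and \eqref{eq:width},
\[
\Phi_k\le\Phi(\hat G_k)+M^{-6}\le v_k\cdot G_k+\frac1{2M}+2M^{-6}\le\frac{v_k\cdot g(x_k)}\lambda+\frac{4n\mu_k}\alpha+\frac1{2M}+2M^{-6}.
\]
Lemmas~\ref{lem:field}(b) and~\ref{lem:est}(b) give $f_{k+1}-f_k\ge\delta(v_k\cdot g(x_k)/\lambda-3M^4\delta)$. Since $3M^4\delta+2M^{-6}\le\frac1{2M}$, we obtain \eqref{eq:progress}.

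Now let $z\in P_j$ be optimal and put $f^*=(1-3\epsilon)\OPT/\lambda$. By Lemmas~\ref{lem:path}(a) and~\ref{lem:field}(c), $\Phi_k\ge z\cdot g(x_k)/\lambda\ge w_k(f^*-f_k)$. Lemma~\ref{lem:path}(b) with $c=1$ yields
\[
\tilde F(x_N)\ge(1-3\epsilon)\beta\,\OPT-2\epsilon\lambda\ge(1-7\epsilon)\beta\,\OPT .
\]
The claim follows from Lemma~\ref{lem:field}(a).
\end{proof}

\subsection{Number of Rounds \& Number of Oracle Queries}

The next lemma is the heart of the analysis. To first order, the best slope $\Phi_k$ changes only through the derivative of the field along the current direction $v_k$. This direction is nonnegative, so the OSS condition limits how fast $\Phi_k$ can rise. The barrier makes $\Phi_k$ fall in proportion to the squared speed of $\ln x_k$. As $\Phi_k$ stays nonnegative, the speed cannot be large for long.

\begin{lemma}\label{lem:length}
Let $d_k=\|\ln x_{k+1}-\ln x_k\|_2$. A regular run satisfies $\sum_kd_k\le\Lambda$ and makes all $N$ steps.
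\end{lemma}
\begin{proof}
For an executed step $k$, put
\[
\Delta_k=\frac{g(x_{k+1})-g(x_k)}\lambda+\mu_k\Big(\frac1{x_{k+1}}-\frac1{x_k}\Big).
\]
Since $\mu_{k+1}\le\mu_k$, we have $G_{k+1}\le G_k+\Delta_k$. By Lemma~\ref{lem:est}(b) and $\mu\|v_k\|\le\epsilon/(2\sqrt\tau)\le M$,
\[
\sqrt{t_{k+1}}\,\|\Delta_k\|_*\le3M^3\delta+\mu\delta\|v_k\|\le4M^3\delta .
\]
Accuracy and \eqref{eq:smooth} give $\|v(G_k)-v_k\|\le M^{-4}$. Using the monotonicity of $\Phi$ and \eqref{eq:smooth} again,
\begin{equation}\label{eq:phi}
t_{k+1}(\Phi_{k+1}-\Phi_k)\le t_{k+1}\,v_k\cdot\Delta_k+4\delta/M+8M^9\delta^2\le t_{k+1}\,v_k\cdot\Delta_k+\delta .
\end{equation}

We bound the two parts of $v_k\cdot\Delta_k$. By Lemma~\ref{lem:path}(a) and $4p\delta\le\alpha$,
\[
\Big(\frac{|x_{k+1}|}{|x_k|}\Big)^{2\sigma}\le\exp\Big(\frac{p\delta}{t_k+\alpha/4}\Big)\le1+\frac{2p\delta}{t_{k+1}} .
\]
Also $0\le v_k\cdot g(x_k)/\lambda\le\Phi_k$. By Lemma~\ref{lem:field}(b), the first part is thus at most $2p\delta\Phi_k/t_{k+1}$. The second part equals
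\[
-\frac{\mu_k}\delta\sum_i\frac{(x_{k+1,i}-x_{k,i})^2}{x_{k,i}\,x_{k+1,i}}\le-\frac{\mu_k}\delta d_k^2,
\]
because $(\ln c)^2\le(c-1)^2/c$ for $c\ge1$. Substituting into \eqref{eq:phi} gives
\[
t_{k+1}\Phi_{k+1}-t_k\Phi_k\le3p\,\delta\Phi_k-\frac{\mu\sqrt{t_{k+1}}}\delta\,d_k^2+\delta .
\]

Sum over the executed steps. The left side telescopes to a nonnegative number, as $t_0=0$. Regularity and Lemma~\ref{lem:field}(a) give $f_k\le1+6\epsilon$ for every iterate, so \eqref{eq:progress} implies $\sum_k\delta\Phi_k\le1+8\epsilon\le1.4$. Therefore
\[
\sum_k\frac{\sqrt{t_{k+1}}}\delta\,d_k^2\le\frac{6p}\mu .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:sum},
\[
\Big(\sum_kd_k\Big)^2\le\frac{6p}\mu\cdot2\sqrt\tau=\frac{96\,pn\tau}{\epsilon\alpha}\le\Lambda^2 .
\]
Consecutive anchors are more than $r$ apart in logarithmic coordinates. A run that stops early has therefore travelled more than $T_0r>\Lambda$, which we have just excluded.
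\end{proof}

\begin{theorem}\label{thm:general}
BPG uses at most $T_0+2$ rounds, each with at most $M^{41}B$ queries. With probability at least $1-1/M$, its output $x\in P$ satisfies $F(x)\ge(1-13\epsilon)\beta(\alpha,\tau)\,\OPT$.
\end{theorem}
\begin{proof}
There are at most $M^2$ runs, and each makes at most $NK=M^{39}B$ queries per anchor. The first and last lines of the algorithm take one round each.

If $F(x^\circ)=0$, then $\OPT=0$ by Lemma~\ref{lem:start}. Otherwise the same lemma shows that some run has an optimal point in its slab and $\beta\,\OPT\le\lambda\le2\beta\,\OPT$. This run is accurate with probability at least $1-1/M$. If one of its iterates has value above $\lambda$, then so does its recorded point, by monotonicity. If not, the run is regular, and Lemmas~\ref{lem:length} and~\ref{lem:progress} apply.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\epsilon\in(0,1)$, and let $B\ge2$ be an integer. For every monotone normalized $\sigma$-OSS function and every polytope, the ratio $(1-\epsilon)\rho(\sigma)$ can be achieved with $B\cdot\mathrm{poly}(n,p,1/\epsilon)$ queries in
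\[
O\Big(1+\frac{p^2}{\epsilon^2}\sqrt{\frac n{\ln B}}\Big)
\]
rounds. In particular, $B=n$ gives polynomially many queries and $O(p^2\epsilon^{-2}\sqrt{n/\log n})$ rounds.
\end{theorem}
\begin{proof}
Run BPG with accuracy $\epsilon'=\epsilon/20$, jump $\alpha=\epsilon'/p$ and duration $\tau=1-\alpha$. Then $M=O(np^2/\epsilon^2)$ and $\Lambda/r\le20(p/\epsilon')^2\sqrt{n/\ln B}$. By Theorem~\ref{thm:general} and \eqref{eq:beta}, the ratio is at least $(1-1/M)(1-13\epsilon')(1-\epsilon')\rho(\sigma)\ge(1-\epsilon)\rho(\sigma)$.
\end{proof}

\subsection{The $\eta$-local Case}\label{sec:local}

For $\eta$-local functions, the smoothing and the barrier can be dropped.

\begin{theorem}\label{thm:local}
Let $F$ be $\eta$-local, and let $\delta=\tau/N$ satisfy $\delta\le\alpha/8$ and $\eta\delta\le1$. A deterministic algorithm achieves the ratio $(1-\eta\delta)\beta(\alpha,\tau)$ in $N+1$ rounds of $O(1/\alpha)$ queries. In particular, for $\epsilon\in(0,1)$, the ratio $(1-\epsilon)\rho(\sigma)$ takes $O((p+\eta)/\epsilon)$ rounds of $O(p/\epsilon)$ queries.
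\end{theorem}
\begin{proof}
For each nonempty slab in parallel, follow the path with $v_k\in\arg\max_{v\in P_j}v\cdot\nabla F(x_k)$. Return the best completion. In a slab containing an optimal point, locality and Lemmas~\ref{lem:basic}(c) and~\ref{lem:path}(a) give
\[
F(x_{k+1})-F(x_k)\ge(1-\eta\delta)\delta\,v_k\cdot\nabla F(x_k)\ge(1-\eta\delta)\delta w_k(\OPT-F(x_k)).
\]
Lemma~\ref{lem:path}(b) proves the first claim. For the second, take $\alpha=\epsilon/(2p)$, $\tau=1-\alpha$ and $N=\lceil(16p+2\eta)/\epsilon\rceil$, and use \eqref{eq:beta}.
\end{proof}

\section{BPG Algorithm for the Stochastic Setting}\label{sec:stoch}

Suppose now that each query returns only an independent sample $\nabla f(x,y)$, with mean $\nabla F(x)$ and $\E\|\nabla f(x,y)-\nabla F(x)\|_2^2\le\theta^2$. No values of $F$ are available.

\begin{theorem}\label{thm:stoch}
Suppose that bounds $0<L\le\OPT\le U$ are known. Then the ratio and the number of rounds of Theorem~\ref{thm:main} can be achieved with $B\cdot\mathrm{poly}\big(n,p,\frac1\epsilon,\frac{\theta+U}{\rho(\sigma)L}\big)$ stochastic gradient queries.
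\end{theorem}
\begin{proof}
Use the parameters from the proof of Theorem~\ref{thm:main}, with three changes.

First, let $\lambda$ range over $2^i\beta L$ for $0\le i\le\lceil\log_2(U/L)\rceil$. One of these values lies between $\beta\,\OPT$ and $2\beta\,\OPT$.

Second, compute $Z$ from stochastic gradients, and multiply $K$ by $\lceil1+\theta^2/(\beta L)^2\rceil$. The answers indexed by $k$ are not used before step $k$. Given $x_k$ and its anchor, the terms of that step are therefore independent with mean $g(x_k)$. If $\ell_h\ne0$, the queried point $Y$ satisfies $x_k\le Y\le\mathbf 1$. A gradient error $\zeta$ thus changes $Z$ by at most $\ell_h\|\zeta\|_2$ in the norm $\|\cdot\|_*$. When $F(x_k)\le\lambda$, it follows that $\E\|Z\|_*^2\le B(M^4\lambda^2+\theta^2)$. Hence Lemma~\ref{lem:accurate} still holds. Lemmas~\ref{lem:progress} and~\ref{lem:length} use the estimates only through accuracy, so they are unchanged.

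Third, compare the recorded points $\bar x$ through the differences $F(\bar x)-F(x_0)$. For $t$ uniform in $[0,1]$, the quantity
\[
(\bar x-x_0)\cdot\nabla f(x_0+t(\bar x-x_0),y)
\]
is an unbiased estimate of this difference. By \eqref{eq:width} and Lemma~\ref{lem:basic}(a), its mean given $t$ lies in $[0,MU]$. Its second moment is thus at most $M^2U^2+n\theta^2$. By Chebyshev's inequality, one round of polynomially many samples estimates all the differences to within $\epsilon'\beta L$, with probability at least $1-1/M$. Return the point with the largest estimate.

The resulting ratio is at least $(1-2/M)(1-15\epsilon')\beta\ge(1-\epsilon)\rho(\sigma)$.
\end{proof}

\section{Lower Bound on the Number of Rounds}\label{sec:lower}

A monotone concave $C^2$ function is $\sigma$-OSS for every $\sigma\ge0$, so it suffices to construct concave instances. The difficulty is to make them $\eta$-local. To hide a layer from an exact oracle, the function must not depend on that layer at all near the queries. Locality, however, prevents a positive slope from dropping to zero along a feasible direction. We reconcile the two with the following modified soft minimum.

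\subsection{Design of the Hard Instances}

Let $\phi(a)=\frac a2+\frac12\ln\frac2{1+e^{-a}}$. Then $\phi(0)=0$, $\frac12<\phi'<1$ and $-\frac18\le\phi''<0$. Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,2]$ and $1$ on $[3,\infty)$. For $\kappa\in(0,\frac12]$ put
\[
H(a,b)=-\ln\big(e^{-\phi(a)}+\kappa\,\psi(a)^2e^{-b}\big).
\]
Note that $H(a,b)=\phi(a)$ for $a\le2$. Subscripts of $H$ denote partial derivatives.

\begin{lemma}\label{lem:gate}
There are absolute constants $\kappa$ and $C_0$ such that, on $\R\times[0,\infty)$, the function $H$ is concave and
\[
0\le H_b<1,\quad 0\le H_a\le1-H_b,\quad H_{aa}\ge-2H_a,\quad H_{bb}=-H_b(1-H_b),\quad H\le b+C_0 .
\]
\end{lemma}

The proof is in Appendix~\ref{app}. Let $J,k$ be positive integers with $4kJ^2\le n$, and let $\nu\in(0,\frac18]$. Set
\[
P=\{x\in[0,1]^n:|x|\le kJ\},\qquad m(x)=2|x|/n ,
\]
so that $m\le\frac1{2J}$ on $P$. Given lists $S_1,\dots,S_J\in[n]^k$, in which repetitions are allowed and counted, define
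\[
A_j(x)=-\nu\ln\Big(\frac1k\sum_{i\in S_j}e^{-x_i/\nu}\Big)\ge0,\qquad a_j=\frac{A_j-m}\nu,
\]
\begin{equation}\label{eq:rec}
V_J=\frac{2m}\nu+\phi(a_J),\qquad V_j=\frac{2m}\nu+H(a_j,V_{j+1})\quad(j<J),\qquad F=\nu V_1 .
\end{equation}
For $b\ge0$ we have $H(a,b)\ge\phi(\min\{a,0\})\ge\min\{a,0\}$. Also $a_j\ge-m/\nu$. By downward induction $V_j\ge0$, so $H$ is evaluated only where Lemma~\ref{lem:gate} applies.

\begin{lemma}\label{lem:hard}
$F$ is smooth, normalized, monotone, concave and $(21/\nu)$-local, and $\OPT\ge\frac18$.
\end{lemma}
\begin{proof}
Smoothness and $F(0)=0$ are clear. Each $a_j$ is concave, and $\phi$ and $H$ are concave and nondecreasing. Hence every $V_j$ is concave.

Let $z\in P$ be the indicator vector of the entries of the lists. All $a_j(z)$ have a common value $a\ge\frac1{2\nu}$. At $z$ we have $e^{-V_J}\le e^{-\phi(a)}$ and $e^{-V_j}\le e^{-\phi(a)}+\frac12e^{-V_{j+1}}$, so $e^{-V_1}\le2e^{-a/2}$. Thus $F(z)\ge\frac14-\nu\ln2\ge\frac18$.

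\emph{Monotonicity.} Let primes on $m,A_j,a_j,V_j$ denote derivatives along a direction $v\ge0$, so that $m',A_j'\ge0$. Let $h_j$ and $q_j$ be the values of $H_a$ and $H_b$ at $(a_j,V_{j+1})$, with $h_J=\phi'(a_J)$ and $q_J=0$. Terms multiplied by $q_J$ are read as zero. Put $\omega_j=q_1\cdots q_{j-1}$. Then
\begin{equation}\label{eq:first}
V_j'=D_j+q_jV_{j+1}',\qquad D_j:=\frac{2m'}\nu+h_ja_j'\ge\frac{h_j(A_j'+m')}\nu\ge0 .
\end{equation}
Hence $V_1'=\sum_j\omega_jD_j\ge0$.

\emph{Locality.} Now let $v\in P$, so that $m'\le\frac1{2J}$. Under weights proportional to $e^{-x_i/\nu}$ on $S_j$, the numbers $v_i\in[0,1]$ have mean $A_j'$ and variance $-\nu A_j''$. Hence $A_j'\le1$ and $A_j''\ge-A_j'/\nu$. Together with $|a_j'|\le1/\nu$ and \eqref{eq:first}, this gives
\[
h_ja_j''\ge-D_j/\nu,\qquad h_j(a_j')^2\le D_j/\nu .
\]
A negative semidefinite form in two variables is at least twice its diagonal part. Lemma~\ref{lem:gate}, and $\phi''\ge-2\phi'$ for $j=J$, therefore yield
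\[
V_j''\ge q_jV_{j+1}''+h_ja_j''-4h_j(a_j')^2-2q_j(1-q_j)(V_{j+1}')^2 .
\]
Unrolling this recursion,
\begin{equation}\label{eq:second}
V_1''\ge-\frac5\nu V_1'-2\Sigma,\qquad \Sigma:=\sum_j\omega_jq_j(1-q_j)(V_{j+1}')^2 .
\end{equation}

It remains to bound $\Sigma$ without losing a factor $J$. Define
\[
E_j=V_j'+\frac{2(j-1)m'}\nu,\qquad c_j=\frac{2jm'}\nu+\frac{h_j}{1-q_j}\,a_j' .
\]
Since $h_j\le1-q_j$ and $-m'/\nu\le a_j'\le1/\nu$, we have $0\le c_j\le2/\nu$. By \eqref{eq:first}, $E_j=(1-q_j)c_j+q_jE_{j+1}$. Hence $\sum_j\omega_j(1-q_j)c_j=E_1=V_1'$, and
\[
\Gamma:=\sum_j\omega_j(1-q_j)c_j^2\le2V_1'/\nu .
\]
Multiply the identity $q_j(1-q_j)(E_{j+1}-c_j)^2=(1-q_j)c_j^2+q_jE_{j+1}^2-E_j^2$ by $\omega_j$ and sum over $j$. The right side telescopes, giving
\[
\sum_j\omega_jq_j(1-q_j)(E_{j+1}-c_j)^2=\Gamma-E_1^2\le\Gamma .
\]
As $(V_{j+1}')^2\le E_{j+1}^2\le2(E_{j+1}-c_j)^2+2c_j^2$, we get $\Sigma\le4\Gamma\le8V_1'/\nu$. By \eqref{eq:second}, $V_1''\ge-(21/\nu)V_1'$ throughout the cube. Integrating along $v$,
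\[
v\cdot\nabla F(x+tv)\ge e^{-21t/\nu}\,v\cdot\nabla F(x)\ge(1-21t/\nu)\,v\cdot\nabla F(x).\qedhere
\]
\end{proof}

\subsection{The Optimal Trade-off}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that, for all $T\ge1$, $Q\ge n$ and $\eta\in[1,\infty]$, every $(T,Q)$-algorithm has ratio at most
\[
C\Big(\frac T\eta+\frac{T^2\ln Q}n\Big).
\]
This holds even for smooth, normalized, monotone, concave, $\eta$-local functions under a cardinality constraint.
\end{theorem}
\begin{proof}
Take $J=T+1$, $k=\lceil8\ln(n(TQ+1))\rceil$ and $\nu=21/\min\{\eta,n\}$. We may assume $T\le n$, so that $k=O(\ln Q)$. We may also assume $4kJ^2\le n$ and $\nu\le\frac18$. In each excluded case, the claimed bound exceeds $1$ when $C$ is large. Choose all entries of all lists independently and uniformly from $[n]$. By Lemma~\ref{lem:hard}, every resulting $F$ is admissible.

Fix $x\in[0,1]^n$. At least half of its coordinates are at most $m(x)$. By Hoeffding's inequality, with probability at least $1-e^{-k/8}$, at least $k/4$ entries of $S_j$ are such coordinates. In that case $A_j(x)\le m(x)+\nu\ln4$. Hence
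\begin{equation}\label{eq:hide}
\Pr[a_j(x)\ge2]\le e^{-k/8}.
\end{equation}
Let $F^{(j)}$ be defined by \eqref{eq:rec} with the recursion started at level $j$ instead of level $J$. It depends only on $S_1,\dots,S_j$. If $a_j(x)<2$, then $F=F^{(j)}$ in a neighborhood of $x$.

Fix the random choices of the algorithm, and consider the execution in which round $j$ is answered according to $F^{(j)}$. Its queries in round $j$ are independent of $S_j$, and its output $\hat x$ is independent of $S_J$. Apply \eqref{eq:hide} and a union bound. With probability at least $1-(TQ+1)e^{-k/8}\ge1-1/n$, every query $x$ of every round $j$ has $a_j(x)<2$, and also $a_J(\hat x)<2$.

On this event, induction on the rounds shows that the execution coincides with the true execution on $F$. Moreover, $V_J\le2m/\nu+2$ and $V_j\le2m/\nu+C_0+V_{j+1}$ at $\hat x$. Since $\hat x\in P$,
\[
F(\hat x)\le\frac{4kJ^2}n+(C_0+2)J\nu .
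\]
As $\OPT\ge\frac18$, we obtain
\[
\E\frac{F(\hat x)}{\OPT}\le\frac{32kJ^2}n+8(C_0+2)J\nu+\frac1n=O\Big(\frac T\eta+\frac{T^2\ln Q}n\Big).
\]
Averaging over the random choices of the algorithm shows that the same bound holds for some fixed choice of the lists.
\end{proof}

\begin{theorem}\label{thm:tradeoff}
There is an absolute constant $C_1$ with the following property. Let $\sigma\ge0$, $T\ge3$, $Q\ge(np)^{C_1}$ and $\eta\in[1,\infty]$. The best ratio of a $(T,Q)$-algorithm for monotone normalized $\eta$-local $\sigma$-OSS functions over polytopes in $[0,1]^n$ is
\[
\Theta_\sigma\Big(\min\Big\{1,\ \frac T\eta+\frac{T^2\ln Q}n\Big\}\Big).
\]
\end{theorem}
\begin{proof}
Theorem~\ref{thm:lower} bounds the ratio from above. It remains to achieve each of the two terms, and we use $\alpha=\frac12$ for both.

For $\eta<\infty$, apply Theorem~\ref{thm:local} with $N=T-1$ and $\tau=\min\{\frac12,\frac N{16\eta}\}$. Then $\delta\le\eta\delta\le\frac1{16}$. By \eqref{eq:beta}, the ratio is $\Omega_\sigma(\min\{1,T/\eta\})$.

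For the second term, run BPG with $\epsilon=\frac1{20}$, $B=\lfloor\sqrt Q\rfloor$ and $\tau=\min\{\frac12,\,10^{-8}\,T^2\ln B/(p^3n)\}$. Then
\[
\Lambda/r=400\sqrt{40\,p^3n\tau/\ln B}<T/3\le T-2,
\]
so $T_0+2\le T$. Also $M=O(n^2p^4)$, so $M^{41}B\le Q$ when $C_1$ is large enough. By Theorem~\ref{thm:general} and \eqref{eq:beta}, the ratio is $\Omega_\sigma(\min\{1,T^2\ln Q/n\})$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For fixed $\sigma$ and $\epsilon$, polynomially many queries give the ratio $(1-\epsilon)\rho(\sigma)$ for monotone OSS maximization over any polytope in $O(\min\{\eta,\sqrt{n/\log n}\})$ rounds, for every $\eta\in[1,\infty]$. No constant ratio is possible in asymptotically fewer rounds. The bound $O(\sqrt{n/\log n})$ also holds with stochastic gradients.

Our lower bound fixes the order of the best ratio, and does not address its leading constant or the dependence of the number of rounds on $\epsilon$. The query bound of BPG is a polynomial of high degree. It would be interesting to reach the same number of rounds with nearly linear query complexity.

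\appendix
\section{Proof of Lemma~\ref{lem:gate}}\label{app}

Put $\chi=\psi e^{\phi/2}$ and $y=\sqrt\kappa\,\chi(a)e^{-b/2}$, so that $H=\phi(a)-\ln(1+y^2)$. Then $H_b=q:=y^2/(1+y^2)\in[0,1)$ and $H_{bb}=-q(1-q)$. Since $\psi$ is nondecreasing, $\partial_a(y^2)\ge y^2\phi'$. Hence $H_a\le(1-q)\phi'\le1-q$.

For $a\le3$ we have $H\le\phi(3)\le3$. For $a\ge3$ we have $H\le b+\ln(1/\kappa)$. So $C_0=3+\ln(1/\kappa)$ is admissible. It remains to show that the Hessian is negative semidefinite, that $H_a\ge0$, and that $H_{aa}\ge-2H_a$.

\medskip\noindent{\bf Case 1: $a\notin[2,3]$.} Here $H$ is either $\phi(a)$ or the soft minimum $-\ln(e^{-\phi(a)}+\kappa e^{-b})$ of two concave functions, so its Hessian is negative semidefinite. Moreover, $H_a=(1-q)\phi'\ge0$ and
\[
H_{aa}=(1-q)\phi''-q(1-q)(\phi')^2\ge-\tfrac54H_a .
\]

\noindent{\bf Case 2: $a\in[2,3]$.} Uniformly in $b\ge0$, the function $y^2$ and its first two derivatives in $a$ are $O(\kappa)$. For small $\kappa$ we therefore have $y\le1$, $H_a\ge\frac14$ and $H_{aa}\ge-\frac12\ge-2H_a$.

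For concavity, let dots denote derivatives along a line with direction $(\dot a,\dot b)$. Then
\[
y\ddot y=\kappa e^{-b}\Big[(\chi\chi''-(\chi')^2)\dot a^2+\big(\chi'\dot a-\tfrac12\chi\dot b\big)^2\Big]\ge-O(\kappa)\,\dot a^2 .
\]
Using $y\le1$, we conclude that
\[
\ddot H=\phi''\dot a^2-\frac{2y\ddot y}{1+y^2}-\frac{2\dot y^2(1-y^2)}{(1+y^2)^2}\le\big(\phi''+O(\kappa)\big)\dot a^2 .
\]
Since $\max_{[2,3]}\phi''<0$, this is nonpositive for a sufficiently small absolute constant $\kappa$. \qed

\end{document}
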